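\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mi}[1]{\mathbf{#1}}
\newcommand{\An}{\hat A_{\mi n}}
\newcommand{\Bn}{\hat B_{\mi n}}
\newcommand{\Pn}{P_{\mi n}}
\newcommand{\Hn}{H_{\mi n}}
\newcommand{\En}{E_{\mi n}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{A short proof of the clustering theorem for the $\tau$ preconditioning of an approximated nonlocal Helmholtz equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adriani, Sormani, Tablino-Possio, Krause, and Serra-Capizzano showed that the natural $\tau$ preconditioner produces a weak cluster at $1$ for a finite difference approximation of $(-\Delta)^{\alpha/2}+\mu$ on the unit square, with $1<\alpha<2$. We give a short elementary proof of all the cases of their result. The preconditioner may be shifted by a multiple of the identity that tends to zero, provided it stays invertible. The singular values cluster if the complex wave number $\mu$ is bounded or has Riemann-integrable truncations. The eigenvalues cluster if, in addition, either $\mu$ and the shift are real, or $\mu$ is bounded and the shift has nonnegative real part. This last case follows from a single trace-norm inequality, which also shows that only $O(n)$ of the $n^2$ eigenvalues are outliers when the shift is $O(n^{-\alpha})$.
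\end{abstract}

\section{Introduction}

This note concerns the linear systems that come from the problem
\begin{equation}\label{eq:pde}
\begin{cases}
(-\Delta)^{\alpha/2}u+\mu u=v & \text{in }\Omega=[0,1]^2,\\
u=0 & \text{in }\mathbb R^2\setminus\Omega,
\end{cases}
\end{equation}
where $\alpha\in(1,2)$ is fixed and the wave number $\mu:\Omega\to\mathbb C$ is variable. The scheme of Hao, Zhang, and Du \cite{HZD} leads to a matrix $\An$ which is the sum of an ill-conditioned two-level Toeplitz matrix $\Bn$ and a diagonal matrix. Li, Chen, Sun, and Sun \cite{LCSS} proposed the preconditioner $\tau(\Bn)$, possibly shifted by a multiple of the identity, which can be inverted by fast sine transforms.

The main result of Adriani, Sormani, Tablino-Possio, Krause, and Serra-Capizzano \cite[Theorems 6 and 7]{source} is that this preconditioner yields a cluster at $1$. Their proof uses the algebra of generalized locally Toeplitz (GLT) sequences \cite{GLT} and the distribution of multilevel Hankel matrices \cite{FT}. For complex $\mu$ it also uses a theorem on non-Hermitian perturbations \cite{GoS}. That theorem calls for a uniform bound on the spectrum of $\tau(\Bn)^{-1}\Bn$ and for asymptotics of the small eigenvalues of $\tau(\Bn)$, for which \cite{DB,NSV} are invoked. Other general results shorten only parts of this route. The perturbation theorem in \cite{BS} needs no uniform bound, but one must still find the distribution of the Hermitian part and estimate the preconditioned perturbation. The GLT preconditioning theorem in \cite[Theorem 3.1]{GS} assumes a Hermitian matrix and a positive definite preconditioner. Complex wave numbers with a power singularity are studied in \cite{AST}.

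Our aim is to prove the whole result directly, from two estimates:
\begin{itemize}
\item the moduli of the entries of $\Bn-\tau(\Bn)$ add up to $O(n)$, the matrix size being $n^2$;
\item the eigenvalues of $\tau(\Bn)$ are positive and their reciprocals have bounded mean.
\end{itemize}
Both come from the signs of the Fourier coefficients of the symbol. The rest is textbook matrix analysis, and none of the theorems just listed is used. GLT sequences appear only because they are part of the statement.

Several ingredients have known antecedents. The signs of the coefficients are used in \cite[Lemma 3.2]{HLNS} to show that a one-level $\tau$ matrix is positive definite, and our inequality \eqref{eq:half} is a quantitative form of that argument. Majorization is used in \cite{SBG} to pass from singular value clusters to eigenvalue clusters. Bounding a trace by the diagonal of a Green function summed against a potential is the idea behind Bargmann-type estimates for Schr\"odinger operators; see \cite{MV,RS}. Here that idea is applied to the entire difference between the matrix and its preconditioner.

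Section \ref{sec:tools} collects the tools and Section \ref{sec:discr} describes the discrete problem. Section \ref{sec:prec} contains the two estimates, the theorem, and its proof. Section \ref{sec:final} lists what remains open.

\section{Spectral tools}\label{sec:tools}

\subsection{Notation and terminology}

We set $\mi n=(n,n)$, $N=n^2$, and $h=1/(n+1)$. Matrices of size $N$ are indexed by $G=\{1,\ldots,n\}^2$, and eigenvalues are counted with algebraic multiplicity. For $f\in L^1([-\pi,\pi]^2)$ with Fourier coefficients $\hat f_{\mi k}$, we write $T_{\mi n}(f)=[\hat f_{\mi i-\mi j}]_{\mi i,\mi j\in G}$.

The Euclidean norm of a vector is $\|x\|$. The trace norm $\|X\|_1$ is the sum of the singular values of $X$, while $\|X\|_{\rm sum}$ is the sum of the moduli of its entries. We use the min-max principle, the continuity of the ordered eigenvalues of a Hermitian matrix, and the standard relations \cite{Bhatia}
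\begin{equation}\label{eq:norms}
\|xy^\top\|_1=\|x\|\,\|y\|,\qquad \sum_j|\lambda_j(X)|\le\|X\|_1\le\|X\|_{\rm sum}.
\end{equation}

\subsection{Distribution and clustering}

The notation $\{X_{\mi n}\}_n\sim_\lambda f$ means that
\begin{equation}\label{eq:distr}
\lim_{n\to\infty}\frac1N\sum_{j=1}^N F(\lambda_j(X_{\mi n}))=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}F(f(\boldsymbol\theta))\,{\rm d}\boldsymbol\theta
\end{equation}
for all continuous compactly supported $F$. For $\sim_\sigma$, replace the eigenvalues by the singular values and $f$ by $|f|$. If $f$ is a constant $c\ge0$, these relations describe a \emph{weak cluster}: for each $\epsilon>0$, only $o(N)$ of the values are farther than $\epsilon$ from $c$. By Markov's inequality, this holds whenever the distances from $c$ add up to $o(N)$.

About GLT sequences we need only the following immediate consequence of their definition \cite{GLT}:
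\begin{equation}\label{eq:glt}
f\in L^1([-\pi,\pi]^2),\quad \{Z_{\mi n}\}_n\sim_\sigma0\quad\Longrightarrow\quad\{T_{\mi n}(f)+Z_{\mi n}\}_n\sim_{\rm GLT}f.
\end{equation}

The next lemma counts outliers. Its second item is the classical inertia argument for Hermitian pencils.

\begin{lemma}\label{lem:count}
Let $P,E\in\mathbb C^{N\times N}$, with $P$ invertible, and let $\epsilon>0$. Suppose that $\|E^*x\|<\epsilon\re(x^*Px)$ for all unit vectors $x$ in a subspace $W$ of codimension $r$. Then
\begin{enumerate}
\item at most $r$ singular values of $P^{-1}E$ exceed $\epsilon$, and at most $2r$ singular values of $I+P^{-1}E$ lie outside $[1-\epsilon,1+\epsilon]$;
\item if $P$ and $E$ are Hermitian, at most $2r$ eigenvalues of $P^{-1}E$ lie outside $[-\epsilon,\epsilon]$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. For $x\in W$ and $y=P^*x$ we have $\|(P^{-1}E)^*y\|=\|E^*x\|\le\epsilon\|y\|$. Since $P^*W$ has codimension $r$, both counts follow from the min-max principle.

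2. Let $\nu_1(z)\le\cdots\le\nu_N(z)$ be the eigenvalues of $E-zP$, for real $z$. On $W$ this form is positive definite at $z=-\epsilon$ and negative definite at $z=\epsilon$. Hence, for $r<j\le N-r$, we have $\nu_j(-\epsilon)>0>\nu_j(\epsilon)$, and $\nu_j$ vanishes at some $z_j\in(-\epsilon,\epsilon)$. If $m$ of the $z_j$ equal $z$, then $\dim\ker(E-zP)\ge m$, so $z$ is an eigenvalue of $P^{-1}E$ of multiplicity at least $m$.
\end{proof}

\section{Discretized problem}\label{sec:discr}

\subsection{Discretization}

After multiplication by $h^\alpha$, the scheme of \cite{HZD} for \eqref{eq:pde} has the coefficient matrix
\[
\An=\Bn+h^\alpha D_{\mi n}(\mu),\qquad \Bn=T_{\mi n}(t_\alpha),\qquad D_{\mi n}(\mu)=\diag_{\mi i\in G}\mu(h\mi i),
\]
where
\[
t_\alpha(\boldsymbol\theta)=\big[4\sin^2(\theta_1/2)+4\sin^2(\theta_2/2)\big]^{\alpha/2}.
\]
The Fourier coefficients $b_{\mi k}$ of $t_\alpha$ are real, even in each index, and symmetric in $k_1,k_2$.

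\begin{lemma}\label{lem:coeff}
We have $b_{\mi 0}=\sum_{\mi k\ne\mi 0}|b_{\mi k}|$ and $\beta:=\sum_{\mi k}|b_{\mi k}|(|k_1|+|k_2|)<\infty$.
\end{lemma}

\begin{proof}
Put $\phi=(\cos\theta_1+\cos\theta_2)/2$. Since $0<\alpha/2<1$, the binomial series gives
\[
t_\alpha=2^\alpha(1-\phi)^{\alpha/2}=2^\alpha\Big(1-\sum_{m\ge1}c_m\phi^m\Big),\qquad c_m>0,\quad\sum_{m\ge1}c_m=1.
\]
Each $\phi^m$ has nonnegative Fourier coefficients with sum $1$. So the $b_{\mi k}$ are absolutely summable, $b_{\mi k}\le0$ for $\mi k\ne\mi 0$, and $\sum_{\mi k}b_{\mi k}=t_\alpha(\mi 0)=0$. This proves the first claim and shows that $t_\alpha(\xi,0)=\sum_{\mi k}|b_{\mi k}|(1-\cos k_1\xi)$. Fej\'er's integral $\int_0^\pi\frac{1-\cos k\xi}{1-\cos\xi}\,{\rm d}\xi=\pi|k|$ now yields
\[
\beta=\frac2\pi\int_0^\pi\frac{t_\alpha(\xi,0)}{1-\cos\xi}\,{\rm d}\xi,
\]
which is finite because the integrand is $O(\xi^{\alpha-2})$ and $\alpha>1$.
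\end{proof}

\subsection{The wave number}

As in \cite{source}, we assume one of the following conditions.
\begin{itemize}
\item[\bf (B)] The samples $\mu(h\mi i)$ are bounded uniformly in $\mi i$ and $n$.
\item[\bf (U)] For each $M>0$ the truncation $\mu_M$, equal to $\mu$ where $|\mu|\le M$ and to $M$ elsewhere, is Riemann-integrable.
\end{itemize}
Condition (B) is the sense in which ``essentially bounded'' is used in \cite[inequality (5)]{source}. Such a reading is necessary, because the grid points form a null set.

\begin{lemma}\label{lem:mu}
Under {\rm(B)} or {\rm(U)}, for each $\eta>0$ only $o(N)$ indices $\mi i\in G$ satisfy $h^\alpha|\mu(h\mi i)|>\eta$.
\end{lemma}

\begin{proof}
Under (B) there are no such indices for large $n$. Under (U), fix $M$. Once $\eta h^{-\alpha}\ge M$, their proportion is at most $\frac1N\sum_{\mi i}|\mu_M(h\mi i)|/M$. This Riemann sum tends to $\int_\Omega\min(1,|\mu|/M)$, which tends to $0$ as $M\to\infty$ by dominated convergence.
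\end{proof}

\section{Preconditioning}\label{sec:prec}

\subsection{The $\tau$ algebra}

Let $T=[a_{|i-j|}]_{i,j=1}^n$, and put $a_m=0$ for $m\ge n$. Its natural $\tau$ matrix \cite{BC} is obtained by a Hankel correction:
\[
\tau(T)=[a_{|i-j|}-a_{i+j}-a_{2n+2-i-j}]_{i,j=1}^n.
\]
Equivalently, $(\tau(T)x)_i=\sum_{|k|<n}a_{|k|}\tilde x_{i-k}$, where $\tilde x$ is the odd $2(n+1)$-periodic extension of $x$. Making the correction at both levels gives
\begin{equation}\label{eq:tau}
(\tau(\Bn)x)_{\mi i}=\sum_{\mi k\in K}b_{\mi k}\tilde x_{\mi i-\mi k},\qquad K=\{1-n,\ldots,n-1\}^2,
\end{equation}
where $x$ is now extended in this way in each index. The two-level sine transform is the real symmetric orthogonal matrix $S$ with entries $S_{\mi i\mi j}=2h\sin(\pi hi_1j_1)\sin(\pi hi_2j_2)$.

\begin{lemma}\label{lem:tau}
The following hold, with a constant $\gamma$ that depends only on $\alpha$.
\begin{enumerate}
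\item $\tau(\Bn)=S\diag(\ell_{\mi j})S$, where $\max_{\mi j\in G}|\ell_{\mi j}-t_\alpha(\pi h\mi j)|\to0$.
\item All $\ell_{\mi j}$ are positive, and $4h^2\sum_{\mi j}1/\ell_{\mi j}\le\gamma$.
\item The real symmetric matrix $\Hn=\Bn-\tau(\Bn)$ satisfies $\|\Hn\|_{\rm sum}\le\beta n$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. The extension of column $\mi j$ of $S$ is given by the same product of sines. Insert it in \eqref{eq:tau} and use the addition formula. As $b_{\mi k}$ is even in each index, the column is an eigenvector with eigenvalue
\[
\ell_{\mi j}=\sum_{\mi k\in K}b_{\mi k}e_{\mi k},\qquad e_{\mi k}=\cos(\pi hk_1j_1)\cos(\pi hk_2j_2).
\]
The same sum over $\mathbb Z^2$ equals $t_\alpha(\pi h\mi j)$, so the error is at most $\sum_{\mi k\notin K}|b_{\mi k}|\to0$.

2. By Lemma \ref{lem:coeff},
\begin{equation}\label{eq:half}
2\ell_{\mi j}-t_\alpha(\pi h\mi j)=\sum_{\mi k\in K}b_{\mi k}e_{\mi k}-\sum_{\mi k\notin K}b_{\mi k}e_{\mi k}\ge b_{\mi 0}-\sum_{\mi k\ne\mi 0}|b_{\mi k}|=0.
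\end{equation}
Hence $\ell_{\mi j}>0$. Since $1/t_\alpha$ decreases in each variable on $(0,\pi]^2$,
\[
4h^2\sum_{\mi j}\frac1{\ell_{\mi j}}\le\frac8{\pi^2}\sum_{\mi j}\frac{(\pi h)^2}{t_\alpha(\pi h\mi j)}\le\frac8{\pi^2}\int_{[0,\pi]^2}\frac{{\rm d}\boldsymbol\theta}{t_\alpha(\boldsymbol\theta)}=:\gamma.
\]
The integral is finite because $t_\alpha(\boldsymbol\theta)\ge(2\|\boldsymbol\theta\|/\pi)^\alpha$ there and $\alpha<2$.

3. The terms of \eqref{eq:tau} with $\mi i-\mi k\in G$ add up to $(\Bn x)_{\mi i}$. Each remaining term is zero or contributes $\pm b_{\mi k}$ to a single entry of $\Hn$. For a given $\mi k$, at most $n(|k_1|+|k_2|)$ indices $\mi i\in G$ have $\mi i-\mi k\notin G$. Summing over $\mi k$ gives the bound.
\end{proof}

\subsection{Singular value and spectral analysis}

Given complex numbers $s_n$, set
\[
\Pn=\tau(\Bn)+s_nI,\qquad \En=\An-\Pn=\Hn+h^\alpha D_{\mi n}(\mu)-s_nI.
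\]

\begin{theorem}\label{th:main}
Let $\mu$ be complex-valued and satisfy {\rm(B)} or {\rm(U)}, and let $s_n\to0$. Then
\begin{itemize}
\item[\bf m1.] $\{\Pn\}_n\sim_{{\rm GLT},\sigma,\lambda}t_\alpha$;
\item[\bf m2.] if {\rm(B)} holds and $\re s_n\ge0$, then the $\Pn$ are invertible and $\{\Pn^{-1}\An\}_n\sim_\lambda1$;
\item[\bf m3.] if the $\Pn$ are invertible, then $\{\Pn^{-1}\An\}_n\sim_{{\rm GLT},\sigma}1$;
\item[\bf m4.] if the $\Pn$ are invertible and $\mu$ and $s_n$ are real, then $\{\Pn^{-1}\An\}_n\sim_\lambda1$.
\end{itemize}
\end{theorem}

This contains Theorems 6 and 7 of \cite{source}. There $s_n$ is either $0$ or $h^\alpha\bar\mu_{h(n)}=o(1)$, and invertibility is implicit in the notation $\Pn^{-1}$. Items p1, q1, and q3 of those theorems follow from {\bf m1}, item p2 from {\bf m2} and {\bf m3}, item q2 from {\bf m3}, and item q4 from {\bf m4}.

\begin{proof}[Proof of {\bf m1}]
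By Lemma \ref{lem:tau}, $\Pn$ has eigenvalues $\ell_{\mi j}+s_n$ and singular values $|\ell_{\mi j}+s_n|$. Both equal $t_\alpha(\pi h\mi j)+o(1)$, uniformly in $\mi j$. Up to $o(1)$, the averages in \eqref{eq:distr} are therefore Riemann sums for the mean of $F\circ t_\alpha$ on $[0,\pi]^2$, which by evenness is its mean on $[-\pi,\pi]^2$. The GLT relation follows from \eqref{eq:glt}, since $\|\Pn-\Bn\|_1\le\beta n+|s_n|N=o(N)$.
\end{proof}

\subsubsection{The eigenvalues for a bounded complex wave number}

\begin{proof}[Proof of {\bf m2}]
Since $\re s_n\ge0$, we have $|\ell_{\mi j}+s_n|\ge\ell_{\mi j}>0$. So $\Pn$ is invertible, and $Q=S\diag\big((\ell_{\mi j}+s_n)^{-1/2}\big)S$ satisfies $Q^2=\Pn^{-1}$ and $Q^\top=Q$. The entries of $S$ have modulus at most $2h$, so by Lemma \ref{lem:tau} every column $q_{\mi i}$ of $Q$ satisfies
\[
\|q_{\mi i}\|^2=\sum_{\mi j}\frac{S_{\mi j\mi i}^2}{|\ell_{\mi j}+s_n|}\le\gamma.
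\]
The matrix $\Pn^{-1}\An-I=Q^2\En$ is similar to $Q\En Q=\sum_{\mi i,\mi j}(\En)_{\mi i\mi j}\,q_{\mi i}q_{\mi j}^\top$. Hence, by \eqref{eq:norms},
\begin{equation}\label{eq:key}
\sum_{j=1}^N\big|\lambda_j(\Pn^{-1}\An)-1\big|\le\|Q\En Q\|_1\le\gamma\|\En\|_{\rm sum}\le\gamma\Big(\beta n+\sum_{\mi i\in G}|h^\alpha\mu(h\mi i)-s_n|\Big).
\end{equation}
Under (B) the right-hand side is $o(N)$.
\end{proof}

\subsubsection{The case of a possibly unbounded wave number}

\begin{proof}[Proof of {\bf m3} and {\bf m4}]
Fix $\epsilon,\delta>0$ and put $\eta=\epsilon\delta/3$. Let $W$ be the intersection of the following three subspaces, whose codimensions are bounded by Lemmas \ref{lem:tau} and \ref{lem:mu}:
\begin{itemize}
\item the span of the columns of $S$ with $\ell_{\mi j}\ge\delta$, of codimension at most $\delta\sum_{\mi j}1/\ell_{\mi j}\le\gamma\delta N$;
\item the span of the eigenvectors of $\Hn$ with eigenvalue in $[-\eta,\eta]$, of codimension at most $\|\Hn\|_1/\eta=O(n)$;
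\item the span of the coordinate vectors with $h^\alpha|\mu(h\mi i)|\le\eta$, of codimension $o(N)$.
\end{itemize}
For large $n$, every unit vector $x\in W$ satisfies
\[
\|\En^*x\|\le2\eta+|s_n|<\epsilon(\delta-|s_n|)\le\epsilon\re(x^*\Pn x).
\]
So Lemma \ref{lem:count} applies with $r\le\gamma\delta N+o(N)$. The numbers of outliers that it bounds do not depend on $\delta$, and are therefore $o(N)$.

As $\Pn^{-1}\An=I+\Pn^{-1}\En$, the first item of that lemma gives $\{\Pn^{-1}\An\}_n\sim_\sigma1$ and $\{\Pn^{-1}\En\}_n\sim_\sigma0$. Together with \eqref{eq:glt} for $f=1$, this proves {\bf m3}. If $\mu$ and $s_n$ are real, then $\Pn$ and $\En$ are Hermitian, and the second item proves {\bf m4}.
\end{proof}

The proof of Theorem \ref{th:main} is complete. We add three observations.

\begin{remark}\label{rem:rate}
Inequality \eqref{eq:key} holds for every $\mu$, as long as $\re s_n\ge0$. If (B) holds and $s_n=O(h^\alpha)$, its right-hand side is $O(n+n^{2-\alpha})=O(n)$. Then only $O(n/\epsilon)$ eigenvalues are farther than $\epsilon$ from $1$, whereas \cite{source} gives $o(n^2)$. The inequality also shows that (B) can be replaced in {\bf m2} by $h^\alpha\sum_{\mi i}|\mu(h\mi i)|=o(N)$. This admits complex power singularities $|\mu(x,y)|\le C(x^2+y^2)^{-\rho/2}$ with $0\le\rho<2+\alpha$. Indeed, one may increase $\rho$ so that $2<\rho<2+\alpha$, and then $h^\alpha\sum_{\mi i}|\mu(h\mi i)|=O(n^{\rho-\alpha})$.
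\end{remark}

\begin{remark}
In \cite{source}, item q4 is deduced from a similarity with a Hermitian matrix, which is available when $\Pn$ is definite. The hypotheses also allow negative shifts that make $\Pn$ indefinite. Lemma \ref{lem:count} covers both situations.
\end{remark}

\begin{remark}
The results on $\An$ itself \cite[Theorems 4 and 5]{source} were not needed, but they are quickly recovered. Lemma \ref{lem:mu} and \eqref{eq:glt} give $\{\An\}_n\sim_{\rm GLT}t_\alpha$, and a GLT symbol always describes the singular value distribution \cite{GLT}. Under (B), the usual moment argument (cf.\ \cite{GoS}) applies to the eigenvalues. The matrices $\An$ and $\tau(\Bn)$ are uniformly bounded in spectral norm and differ by $O(n)$ in trace norm, so the traces of any fixed power differ by $O(n)$. The eigenvalues of $\An$ lie in its numerical range and thus have imaginary parts $O(h^\alpha)$. Their real parts therefore have the same limiting moments as the $\ell_{\mi j}$, and the Weierstrass theorem gives $\{\An\}_n\sim_\lambda t_\alpha$.
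\end{remark}

\section{Conclusions}\label{sec:final}

The clustering theorem of \cite{source} rests on the finiteness of two constants. The constant $\beta$, finite because $\alpha>1$, bounds the boundary correction. The constant $\gamma$, finite because $\alpha<2$, bounds the diagonal of $\tau(\Bn)^{-1}$. Two questions on the eigenvalue cluster lie beyond the statements in \cite{source} and are not settled here:
\begin{itemize}
\item whether it persists for every complex $\mu$ satisfying (U), without the growth condition of Remark \ref{rem:rate};
\item whether it persists for bounded complex $\mu$ and every vanishing shift that leaves $\Pn$ invertible.
\end{itemize}

\end{document}
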